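# The Statistical Cost of Learning Binary Mixed Membership Models from Few Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Partitioned tensor factorization learns a mixed membership model with $p$ variables and $k$ components from $O(pk^2)$ empirical moments instead of $O(p^3)$. We determine what such savings cost in accuracy. We consider binary variables, $k\ge4$, a fixed and known symmetric Dirichlet parameter, and bounded, well-conditioned components that differ on the scale $\varepsilon$. When the sample size $n$ exceeds a polynomial in $(k\log p)/\varepsilon$ and $C(pk\log k+k^3\log^3k)\le m\le p^3$, the minimax squared error per parameter from $m$ moments of bounded order is, up to constants,
$$
\frac{k^2}{n}+\frac{pk^4}{n\varepsilon^2\min(m,p^2)}+\frac{k^7}{n\varepsilon^4m}.
$$
The lower bound allows exact empirical moments, adaptive selection, and unlimited computation. A nonadaptive polynomial-time algorithm attains it. For large $p$, partitioning into blocks of $O(k)$ variables loses at least a factor of order $k$ against the best use of the same number of moments.

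## 1 Introduction

Tensor methods estimate latent variable models from low-order empirical moments [1, 20]. With $p$ variables there are order $p^3$ third moments, and forming them can dominate the computation. Tan and Mukherjee [16] reduce this cost for Dirichlet mixed membership models. They factorize $O(p/k)$ sub-tensors of size $O(k^3)$ and align the factors through shared anchor variables. Their guarantees concern identifiability, matching, and convergence of the factorization. They leave open how much accuracy is lost, and whether another choice of moments would lose less.

Two lines of work bear on these questions. Adaptive tensor completion recovers suitable rank-$k$ tensors from few entries [11], in fact from nearly $pk$ noiseless ones [10]. Such counts do not determine the accuracy available from empirical moments, whose errors all come from one sample. Statistical analyses, on the other hand, usually take the moments as given. Optimal weighting is classical [9] and is used for this model in [20]. Balanov, Bendory, and Edidin [3, 4] study the efficiency and sample complexity of moment estimators in weak-signal models, using all moments up to a given order in fixed dimension. Spectral estimators for the grade-of-membership model [6] use the whole data matrix. Closest in purpose are the subsampling of pairs in composite likelihood [14] and the tradeoff between samples and observed entries in Toeplitz covariance estimation [8]. We know of no earlier tight tradeoff between sample size and the number of adaptively chosen empirical moments for a mixed membership model.

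In this paper, we prove such a tradeoff under the assumptions in the abstract (Theorem 1). The first term of the rate would remain if the memberships were observed. The second arises because a variable must be compared with about $k^2/\varepsilon^2$ others before they can stand in for its memberships. The third is the cost of resolving the rotation that second moments leave undetermined.

There are two key steps. The first is an estimator that uses a small anchor tensor only for initialization, and spends the rest of its budget on pairs and scattered triples. The second is a lower bound for exact, adaptively chosen answers. Since $m$ may be far larger than $n$, we cannot treat the answers as jointly Gaussian. We instead condition on all but one column of the data, and apply a local limit theorem simultaneously to every small family of moments involving that column.

## 2 Preliminaries

**Notations.** We write $\mathbf e_h$ for a standard basis vector, $\mathbf 1$ for the all-ones vector, $*$ for the element-wise product, and $\mathbf A^+$ for the pseudoinverse. The order $\preceq$ is the positive semidefinite order. Let $H=\mathbf 1^\perp\subset\mathbb R^k$, with orthogonal projection $\mathbf\Pi$.

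Throughout, $p\ge k\ge4$ and $0<\varepsilon\le1/2$. Constants, including those in $\lesssim$ and $\asymp$, depend only on the fixed numbers $\alpha,\gamma,r$ introduced in §3. Put $\Lambda=(k\log p)/\varepsilon$. We write $O^*(n^{-a})$ for a quantity whose entries are at most $\Lambda^Cn^{-a}$ in absolute value. We always assume
$$
n\ge\Lambda^{C_0},\tag{1}
$$
where the constant $C_0$ is chosen last. Thus every $O^*(n^{-1/2})$ term below is smaller than any required fixed power of $1/\Lambda$.

**Tensor and matrix basics.** We use two published results.

*Stable decomposition* [5, Theorem 2.3]. Suppose a third-order tensor is a sum of $k$ rank-one terms whose three factor matrices have full column rank. Suppose its dimensions, the singular values of these matrices, and their reciprocals are at most $L$. Given the tensor with entrywise error $\delta\le L^{-C}$, a polynomial-time algorithm recovers the rank-one terms, up to order, with error $L^C\delta$ and probability at least $0.99$.

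*Matrix Chernoff* [17, Theorem 2.2; 18, Theorem 1.1]. Sample $t$ matrices, with or without replacement, from a finite family of positive semidefinite $D\times D$ matrices of norm at most $R$ and mean $\mathbf M$. If $t\ge CR\log(2D)/\lambda_{\min}(\mathbf M)$, then with probability at least $0.999$ the eigenvalues of their average lie in $[\lambda_{\min}(\mathbf M)/2,\,2\lambda_{\max}(\mathbf M)]$.

## 3 Learning through Method of Moments

### 3.1 Binary mixed membership models

Fix $\alpha>0$ and put $\alpha_0=k\alpha$. The simulations of [16] use this scaling, with $\alpha=0.1$. For each of $n$ independent observations, draw $\mathbf x\sim\mathrm{Dir}(\alpha,\dots,\alpha)$. Given $\mathbf x$, draw independent $y_1,\dots,y_p\in\{\pm1\}$ with means $\boldsymbol\theta_j^\top\mathbf x$. This is the binary case of the model in [16, 20].

Let $\mathbf\Theta\in\mathbb R^{p\times k}$ have rows $\boldsymbol\theta_j$, and let $\mathbf B=\mathbf\Theta\mathbf\Pi$ have rows $\boldsymbol\beta_j$. Call $\mathbf\Theta$ *$\gamma$-regular* if
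$$
|\Theta_{jh}|\le1-\frac1\gamma,\qquad |B_{jh}|\le\gamma\varepsilon,\qquad \frac{\varepsilon^2}{\gamma}\mathbf\Pi\preceq\frac{\mathbf B^\top\mathbf B}{p}\preceq\gamma\varepsilon^2\mathbf\Pi .
$$
The numbers $k,\alpha,\gamma,\varepsilon$ are known. The loss is the squared error per parameter, minimized over column permutations $\psi$:
$$
\mathrm{loss}(\widehat{\mathbf\Theta},\mathbf\Theta)=\min_\psi\frac{\|\psi\widehat{\mathbf\Theta}-\mathbf\Theta\|_F^2}{pk}.
$$

### 3.2 Moment-based estimators

Fix $r\ge3$. A *moment algorithm* accesses the data only by reading exact values
$$
\frac1n\sum_{i=1}^n\prod_{j\in A}y_{ij},\qquad A\subseteq[p],\quad |A|\le r .
$$
It may be randomized, and it may choose each set after seeing the earlier answers. It *touches* a pair of variables if it reads a set containing that pair. Every entry of the empirical tensors in [16] is a function of at most seven such values.

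For distinct indices, the second and third central moments are (Appendix A)
$$
c_{ab}=\frac{\boldsymbol\beta_a^\top\boldsymbol\beta_b}{K},\qquad c_{abc}=\lambda\,T_{abc}(\mathbf B),\qquad T_{abc}(\mathbf B)=\sum_hB_{ah}B_{bh}B_{ch},\tag{2}
$$
where $K=k(\alpha_0+1)\asymp k^2$ and $\lambda=2/(K(\alpha_0+2))\asymp k^{-3}$. Hats denote empirical central moments.

### 3.3 Moment complexity

Let $\mathcal R(n,m)$ be the infimum of those $\delta$ for which some algorithm reading at most $m$ moments has loss at most $\delta$, with probability at least $0.9$, under every $\gamma$-regular $\mathbf\Theta$.

**Theorem 1.** *Fix $\alpha>0$, $\gamma\ge4$, and $r\ge3$. There are constants $C,C_0$ such that, if $k\ge4$, $\varepsilon\le1/2$, (1) holds, and*
$$
C(pk\log k+k^3\log^3k)\le m\le p^3,\tag{3}
$$
*then*
$$
\mathcal R(n,m)\asymp\Phi(n,m):=\frac{k^2}{n}+\frac{pk^4}{n\varepsilon^2\min(m,p^2)}+\frac{k^7}{n\varepsilon^4m}.
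$$

We prove the upper bound in §4 and the lower bound in §5. Note that (3) forces $p\ge C^{1/3}k\log k$.

## 4 An efficient algorithm

**Theorem 2.** *Under the assumptions of Theorem 1, a polynomial-time algorithm reads at most $m$ nonadaptively chosen moments of order at most three and, for every $\gamma$-regular $\mathbf\Theta$, has loss $O(\Phi(n,m))$ with probability at least $0.9$.*

The algorithm combines a tensor initialization, an instrumental-variable step as in factor analysis [13] and multi-view learning [1], and a classical one-step correction. For a large constant $C_1$, set
$$
d_0=\lceil C_1k\log k\rceil,\qquad d=\max\Big\{d_0,\Big\lfloor\min\Big(\frac m{12p},\frac p3,\frac{k^2}{\varepsilon^2}\Big)\Big\rfloor\Big\},\qquad t=\Big\lfloor\min\Big(\frac m{16},\frac{C_1k^5}{\varepsilon^4}\Big)\Big\rfloor .
$$
Choose disjoint random sets $S_1,S_2,S_3\subset[p]$ of size $d$, and random subsets $A_v\subseteq S_v$ of size $d_0$. Independently, draw $t$ uniform triples from $[p]^3$ and discard those with a repeated index. Read:

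- all first moments and all pairs meeting $S_1\cup S_2\cup S_3$;
- all triples in $A_1\times A_2\times A_3$;
- the retained random triples and their pairs.

The total is at most $p+3pd+d_0^3+4t\le m$. Both $d$ and $t$ are $O^*(1)$.

We work on two events, each of probability at least $0.99$. By Hoeffding's inequality, all empirical moments of order at most three have error $O^*(n^{-1/2})$. By matrix Chernoff, for each of the six chosen sets $S$, the row submatrix $\mathbf B_S$ has singular values $\asymp\varepsilon\sqrt{|S|}$ on $H$.

Write $\mathbb Gf=n^{-1}\sum_if(\mathbf y_i)-\mathbb Ef$, and decompose
$$
\tilde{\mathbf y}=\mathbf y-\mathbb E\mathbf y=\mathbf B\mathbf z/\sqrt K+\boldsymbol\eta,\qquad \mathbf z=\sqrt K(\mathbf x-\mathbf 1/k).
$$
Given $\mathbf x$, the $\eta_j$ are independent, centered, and bounded. Appendix A gives $\mathbb E\|\mathbf z\|^6\lesssim k^3$.

### 4.1 Anchor factorization

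Append to each $A_v$ an index $0$, with $\boldsymbol\beta_0=\varepsilon\mathbf 1$. By (2), the tensor $(T_{abc})$ on the enlarged sets has entries
$$
T_{abc}=c_{abc}/\lambda,\qquad T_{ab0}=\varepsilon Kc_{ab},\qquad T_{a00}=0,\qquad T_{000}=k\varepsilon^3,
$$
and likewise in the other modes. Its factor matrices have Gram matrices $\mathbf B_{A_v}^\top\mathbf B_{A_v}+\varepsilon^2\mathbf 1\mathbf 1^\top$, so stable decomposition applies with $L=O^*(1)$.

The $(a,0,0)$ entry of the $h$-th rank-one term is $\varepsilon^2B_{ah}$. Reading off these entries and projecting the rows onto $H$ gives an estimate $\widetilde{\mathbf B}_{A_1}$. For $j\notin A_1$, set $\tilde{\boldsymbol\beta}_j=K\widetilde{\mathbf B}_{A_1}^+\hat c_{A_1j}$. With probability at least $0.99$,
$$
\widetilde{\mathbf B}=\mathbf B+O^*(n^{-1/2})
$$
up to a column permutation. All later steps commute with column permutations, so we take this one to be the identity.

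### 4.2 Estimation up to rotation

In this subsection, $k\times k$ matrices are operators on $H$. For $v\ne v'$ and $j\notin S_v$, compute
$$
\mathbf C_{vv'}=K\widetilde{\mathbf B}_{S_v}^+\,\hat c_{S_vS_{v'}}(\widetilde{\mathbf B}_{S_{v'}}^+)^\top,\qquad \mathbf f_{vj}=K\widetilde{\mathbf B}_{S_v}^+\,\hat c_{S_vj}.
$$
Let $\mathbf W$ be the symmetric part of $\mathbf C_{13}\mathbf C_{23}^{-1}\mathbf C_{21}$. Define $\mathbf B'$ by its rows:
$$
\boldsymbol\beta_j'=\begin{cases}\mathbf W^{-1/2}\mathbf f_{1j},&j\notin S_1,\\ \mathbf W^{-1/2}\mathbf C_{13}\mathbf C_{23}^{-1}\mathbf f_{2j},&j\in S_1.\end{cases}
$$

**Lemma 1.** *We have $\mathbf B'=\mathbf B\mathbf Q^\top+\mathbf N$, where $\mathbf Q=\mathbf I+O^*(n^{-1/2})$ is orthogonal on $H$ and $\mathbf N=O^*(n^{-1/2})$. Outside a further event of probability $0.01$, $\|\mathbf N\|_F^2/(pk)\lesssim\Phi(n,m)$.*

*Proof.* Put $\mathbf R_v=\widetilde{\mathbf B}_{S_v}^+\mathbf B_{S_v}=\mathbf I+O^*(n^{-1/2})$ and
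$$
\mathbf z_v=\sqrt K\,\mathbf B_{S_v}^+\tilde{\mathbf y}_{S_v}=\mathbf z+\sqrt K\,\mathbf B_{S_v}^+\boldsymbol\eta_{S_v}.
$$
Since $\hat c_{ab}=c_{ab}+\mathbb G[\tilde y_a\tilde y_b]+O^*(1/n)$,
$$
\mathbf C_{vv'}=\mathbf R_v\mathbf R_{v'}^\top+\mathbf E_{vv'}+O^*(1/n),\qquad \mathbf f_{vj}=\mathbf R_v\boldsymbol\beta_j+\boldsymbol\zeta_{vj}+O^*(1/n),
$$
where $\mathbf E_{vv'}=\mathbb G[\mathbf z_v\mathbf z_{v'}^\top]$ and $\boldsymbol\zeta_{vj}=\sqrt K\,\mathbb G[\mathbf z_v\tilde y_j]$.

Without the error terms, both formulas for $\boldsymbol\beta_j'$ give $\mathbf Q\boldsymbol\beta_j$, where $\mathbf Q=(\mathbf R_1\mathbf R_1^\top)^{-1/2}\mathbf R_1$ is orthogonal. A first-order expansion therefore shows that row $j$ of $\mathbf N$ is
$$
\boldsymbol\zeta_{vj}+\mathbf F_v\boldsymbol\beta_j+O^*(1/n).
$$
Here $v=1$ or $2$ according to the case, and $\mathbf F_v$ is a fixed linear combination of $\mathbf E_{13},\mathbf E_{23},\mathbf E_{21}$ and their transposes.

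Let $s=k^2/(d\varepsilon^2)$. Given $\mathbf x$, the $\mathbf z_v$ are independent and $\mathbb E[\|\mathbf z_v\|^2\mid\mathbf x]\lesssim\|\mathbf z\|^2+ks$. Hence
$$
\mathbb E\|\boldsymbol\zeta_{vj}\|^2\lesssim\frac{k^3(1+s)}n,\qquad \mathbb E\|\mathbf E_{vv'}\|_F^2\lesssim\frac{k^2(1+s)^2}n .
$$
Also $\sum_j\|\mathbf F_v\boldsymbol\beta_j\|^2\lesssim p\varepsilon^2\|\mathbf F_v\|_F^2$. Markov's inequality gives
$$
\frac{\|\mathbf N\|_F^2}{pk}\lesssim\frac{k^2(1+s)+\varepsilon^2k(1+s)^2}{n}\lesssim\frac{k^2(1+s)}n,
$$
because $\varepsilon^2ks=k^3/d\le k^2$. By the choice of $d$, this is $O(\Phi(n,m))$. ∎

### 4.3 Correcting the rotation

Let $\mathfrak s$ be the space of skew-symmetric $k\times k$ matrices that annihilate $\mathbf 1$. Let $g(\mathbf u,\mathbf v,\mathbf w)$ be the orthogonal projection onto $\mathfrak s$ of
$$
\mathbf u(\mathbf v*\mathbf w)^\top+\mathbf v(\mathbf u*\mathbf w)^\top+\mathbf w(\mathbf u*\mathbf v)^\top .
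$$
For $\tau=(a,b,c)$, put $g_\tau=g(\boldsymbol\beta_a,\boldsymbol\beta_b,\boldsymbol\beta_c)$, and define $g'_\tau$ likewise from $\mathbf B'$. Then $\|g_\tau\|_F\lesssim k\varepsilon^3$. If $D_\tau$ is the derivative of $T_\tau$ at $\mathbf B$, then $D_\tau(\mathbf B\mathbf\Omega)=\langle g_\tau,\mathbf\Omega\rangle$ for $\mathbf\Omega\in\mathfrak s$. Compute
$$
\widehat{\mathbf\Omega}=\arg\min_{\mathbf\Omega\in\mathfrak s}\sum_\tau\big(\hat c_\tau/\lambda-T_\tau(\mathbf B')-\langle g'_\tau,\mathbf\Omega\rangle\big)^2,\tag{4}
$$
where $\tau$ ranges over the retained random triples. The next two lemmas control the design and the noise of this regression.

**Lemma 2.** *With probability at least $0.99$, the operator $\Gamma=\sum_\tau g_\tau\otimes g_\tau$ on $\mathfrak s$ has smallest eigenvalue $\gtrsim t\varepsilon^6$.*

*Proof.* Fix $\mathbf\Omega\in\mathfrak s$, and let subscripts denote columns. The tensor $(\langle g_\tau,\mathbf\Omega\rangle)_{\tau\in[p]^3}$ is the image under $\mathbf B^{\otimes3}$ of
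$$
\mathcal U=\sum_h\big(\mathbf\Omega_h\otimes\mathbf\Pi_h\otimes\mathbf\Pi_h+\mathbf\Pi_h\otimes\mathbf\Omega_h\otimes\mathbf\Pi_h+\mathbf\Pi_h\otimes\mathbf\Pi_h\otimes\mathbf\Omega_h\big)\in H^{\otimes3}.
$$
Using $\mathbf\Omega\mathbf 1=0$ and skew-symmetry,
$$
\|\mathcal U\|_F^2=3\sum_{h,h'}(\mathbf\Omega^\top\mathbf\Omega)_{hh'}(\Pi_{hh'})^2+6\sum_{h,h'}\Omega_{hh'}\Omega_{h'h}\Pi_{hh'}=\Big(3-\frac6k+\frac6k\Big)\|\mathbf\Omega\|_F^2 .
$$
So the average of $\langle g_\tau,\mathbf\Omega\rangle^2$ over $[p]^3$ is at least $3\gamma^{-3}\varepsilon^6\|\mathbf\Omega\|_F^2$.

By Cauchy–Schwarz, $\langle g_\tau,\mathbf\Omega\rangle^2\lesssim k\varepsilon^4\sum_{a\in\tau}\|\mathbf\Omega\boldsymbol\beta_a\|^2$. Triples with a repeated index therefore contribute $O(k/p)\,\varepsilon^6\|\mathbf\Omega\|_F^2$ to the average, which is at most half of it by (3). Since $\|g_\tau\|_F^2\lesssim k^2\varepsilon^6$ and $t\ge C_1k^2\log k$, matrix Chernoff applies. ∎

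For distinct $a,b,c$, let $h_\tau=\tilde y_a\tilde y_b\tilde y_c-c_{ab}\tilde y_c-c_{ac}\tilde y_b-c_{bc}\tilde y_a$. Expanding the empirical centering gives $\hat c_\tau=c_\tau+\mathbb Gh_\tau+O^*(1/n)$.

**Lemma 3.** *Averaging over the data and the triples,*
$$
\mathbb E\Big\|\sum_\tau g_\tau\mathbb Gh_\tau\Big\|_F^2\lesssim\frac{tk^2\varepsilon^6}{n}+\frac{t^2}{n}\Big(\frac{\varepsilon^{12}}{k^3}+\frac{\varepsilon^8}{kp}+\frac{k^2\varepsilon^6}{p^3}\Big).
$$

*Proof.* Let $\bar g(\mathbf y)=p^{-3}\sum g_\tau h_\tau(\mathbf y)$, summed over all triples of distinct indices. The observations are independent, and so are the draws of triples. The left side is thus $\lesssim(tk^2\varepsilon^6+t^2\,\mathbb E\|\bar g\|_F^2)/n$.

Put $\mathbf w=\mathbf B^\top\tilde{\mathbf y}/p$. The map $g$ is trilinear, and $\|g(\boldsymbol\beta_a,\boldsymbol\beta_b,\mathbf v)\|_F\lesssim\sqrt k\,\varepsilon^2\|\mathbf v\|$. By inclusion–exclusion over repeated indices, the cubic part of $\bar g$ has norm
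$$
\lesssim\|\mathbf w\|\|\mathbf w\|_4^2+\sqrt k\,\varepsilon^2\|\mathbf w\|/p+k\varepsilon^3/p^2 .
$$
For a linear part, first sum over the index carried by $\tilde y$. Regularity gives $p^{-2}\sum_{a\ne b}|c_{ab}|\lesssim\sqrt k\,\varepsilon^2/k^2$, so the linear parts have norm $\lesssim(\varepsilon^4/k)(\|\mathbf w\|+\sqrt k\,\varepsilon/p)$.

Now $\mathbf w$ is the sum of a vector of norm $\lesssim\varepsilon^2\|\mathbf z\|/k$ and the vector $\mathbf B^\top\boldsymbol\eta/p$. By Hoeffding's inequality, each coordinate of the latter has sixth moment $\lesssim(\varepsilon^2/p)^3$. Minkowski's inequality yields
$$
(\mathbb E\|\mathbf w\|^6)^{1/3}\lesssim\frac{\varepsilon^4}k+\frac{k\varepsilon^2}p,\qquad(\mathbb E\|\mathbf w\|_4^6)^{2/3}\lesssim\frac{\varepsilon^8}{k^2}+\frac{k\varepsilon^4}{p^2}.
$$
By Hölder's inequality, each term bounding $\|\bar g\|_F$ has second moment at most a constant times the product of these two right sides. Expanding the product and using $p\ge k$ proves the lemma. ∎

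### 4.4 Proposed approach

The algorithm performs the three steps above and returns
$$
\widehat{\mathbf\Theta}=\mathbf B'(\mathbf I+\widehat{\mathbf\Omega})+\bar{\mathbf y}\mathbf 1^\top,
$$
where $\bar{\mathbf y}$ is the sample mean.

*Proof of Theorem 2.* On $H$, write $\mathbf Q^\top=\mathbf I-\mathbf\Omega_0+O^*(1/n)$, with $\mathbf\Omega_0\in\mathfrak s$ of size $O^*(n^{-1/2})$. The response in (4) is
$$
\langle g_\tau,\mathbf\Omega_0\rangle+\lambda^{-1}\mathbb Gh_\tau-D_\tau(\mathbf N)+O^*(1/n).
$$
Since $g'_\tau=g_\tau+O^*(n^{-1/2})$, the normal equations give
$$
\widehat{\mathbf\Omega}-\mathbf\Omega_0=\lambda^{-1}\Gamma^{-1}\sum_\tau g_\tau\mathbb Gh_\tau-\Gamma^{-1}\sum_\tau g_\tau D_\tau(\mathbf N)+O^*(1/n).\tag{5}
$$
Moreover, $\mathbf B'(\mathbf I+\widehat{\mathbf\Omega})=\mathbf B+\mathbf N+\mathbf B(\widehat{\mathbf\Omega}-\mathbf\Omega_0)+O^*(1/n)$, and $\mathbf\Theta=\mathbf B+(\mathbb E\mathbf y)\mathbf 1^\top$. The sample means contribute $O(1/n)$ to the loss in expectation. By Lemma 1, it remains to bound $(\varepsilon^2/k)\|\widehat{\mathbf\Omega}-\mathbf\Omega_0\|_F^2$.

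By Lemmas 2 and 3 and Markov's inequality, the first term of (5) contributes
$$
\lesssim\frac{k^7}{n\varepsilon^4t}+\frac{\varepsilon^2k^2}n+\frac{k^4}{n\varepsilon^2p}+\frac{k^7}{n\varepsilon^4p^3}\lesssim\Phi(n,m).
$$
The second term has squared norm $\lesssim(t\varepsilon^6)^{-1}\sum_\tau D_\tau(\mathbf N)^2$. The random triples are independent of $\mathbf N$, whose rows we denote by $\mathbf n_a$, and
$$
\frac1{p^3}\sum_{\tau\in[p]^3}D_\tau(\mathbf N)^2\le\frac9{p^3}\sum_a\|\mathbf B\,\mathrm{diag}(\mathbf n_a)\mathbf B^\top\|_F^2\lesssim\frac{\varepsilon^4\|\mathbf N\|_F^2}{p}.
$$
By Markov's inequality, this term contributes $O(\|\mathbf N\|_F^2/(pk))$. Allowing probability $0.01$ for each use of Markov's inequality, the failure probabilities sum to less than $0.1$. ∎

## 5 Provable Limits

The lower bound holds near every regular model, even for an algorithm that knows the center of the neighborhood.

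**Theorem 3.** *Let $p\ge k\ge4$ and $\varepsilon\le1/2$, assume (1), and let $\mathbf\Theta^0$ be $\gamma$-regular. Suppose a moment algorithm always reads at most $m$ moments of order at most $r$ and touches at most $m_2$ pairs, where $m,m_2\ge p$. Then there is a $2\gamma$-regular $\mathbf\Theta=\mathbf\Theta^0+O^*(n^{-1/2})$ under which, with probability at least $1/5$,*
$$
\mathrm{loss}(\widehat{\mathbf\Theta},\mathbf\Theta)\gtrsim\frac{k^2}n+\frac{pk^4}{n\varepsilon^2m_2}+\frac{k^7}{n\varepsilon^4m}.
$$

We use Assouad's method [19], which was applied to adaptive measurements with independent noise in [2]. Section 5.1 supplies a substitute for that independence. By (1), every matrix $\mathbf\Theta^0+O^*(n^{-1/2})$ is $2\gamma$-regular, and all models in this section are of this kind.

### 5.1 Testing with adaptively chosen counts

Call independent vectors $\mathbf V_1,\dots,\mathbf V_n\in\{0,1\}^D$ *$L$-spread* if $L\ge\max(D,2)$ and
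$$
\sum_i\mathbb E\big[1-\cos\boldsymbol\xi^\top(\mathbf V_i-\mathbf V_i')\big]\ge\frac{n\|\boldsymbol\xi\|^2}L\qquad\text{for all }\boldsymbol\xi\in[-\pi,\pi]^D,
$$
where $\mathbf V_i'$ is an independent copy of $\mathbf V_i$. The covariance $\mathbf\Sigma$ of their sum then satisfies $(n/L)\mathbf I\preceq\mathbf\Sigma\preceq nL\mathbf I$. Let $\varphi_{\mathbf\Sigma}$ be the centered Gaussian density with this covariance.

**Lemma 4.** *There is an absolute constant $C$ with the following property. If $n\ge L^C$ and $\mathbf S$ is a sum of $L$-spread vectors, with mean $\boldsymbol\mu$ and covariance $\mathbf\Sigma$, then*
$$
\big|\log\mathbb P(\mathbf S=\mathbf t)-\log\varphi_{\mathbf\Sigma}(\mathbf t-\boldsymbol\mu)\big|\le0.01
$$
*for all $\mathbf t\in\mathbb Z^D$ with $\|\mathbf t-\boldsymbol\mu\|\le L\sqrt n$.*

Appendix B gives the proof, by classical exponential tilting and Fourier inversion. Related local limit theorems are used to count combinatorial designs in [12]. The error in Lemma 4 is relative, so it does not accumulate over the many possible transcripts of an adaptive algorithm.

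**Lemma 5.** *Let $\omega_1,\dots,\omega_n$ be finite-valued and independent under each of $P_{-1},P_0,P_1$, with*
$$
P_s(\omega_i)/P_0(\omega_i)=1+s\,\ell_i(\omega_i)+O^*(1/n),\qquad\ell_i=O^*(n^{-1/2}),\qquad\mathbb E_0\ell_i=0 .
$$
*Partition the sample space into cells of the form $\{\sum_i\mathbf V_i^{\mathcal A}(\omega_i)=\mathbf t\}$, where $\mathcal A$ takes at most $\exp(O^*(1))$ values. Suppose that for each $\mathcal A$ the vectors $\mathbf V_i^{\mathcal A}$ are $O^*(1)$-spread under $P_0$, and*
$$
\Big(\sum_i\mathbb E_0[\ell_i\,\mathbf a^\top\mathbf V_i^{\mathcal A}]\Big)^2\le0.01\sum_i\mathrm{Var}_0(\mathbf a^\top\mathbf V_i^{\mathcal A})\qquad\text{for all }\mathbf a.\tag{6}
$$
*Then any test of $P_1$ against $P_{-1}$ that depends only on the cell has average error at least $0.28$.*

*Proof.* Fix $\mathcal A$. Let $\boldsymbol\mu,\mathbf\Sigma$ be the mean and covariance of the sum under $P_0$, and put $\mathbf v=\sum_i\mathbb E_0[\ell_i\mathbf V_i^{\mathcal A}]$. Condition (6) says that $\mathbf v^\top\mathbf\Sigma^{-1}\mathbf v\le0.01$. Under $P_s$, the mean is $\boldsymbol\mu+s\mathbf v+O^*(1)$ and the covariance is $\mathbf\Sigma+O^*(\sqrt n)$. The vectors remain $O^*(1)$-spread, because each density ratio is at least $1/2$.

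Call a cell typical if $\|\mathbf t-\boldsymbol\mu\|\le L\sqrt n$. By Hoeffding's inequality and a union bound over $\mathcal A$, there is $L=O^*(1)$ for which the typical cells have total $P_0$-probability at least $0.99$.

On a typical cell, the above errors in the mean and covariance change the Gaussian log-density by $O^*(n^{-1/2})$. By Lemma 4, $P_s(\text{cell})$ is within a factor $e^{0.02}$ of $\varphi_{\mathbf\Sigma}(\mathbf t-\boldsymbol\mu-s\mathbf v)$ for $s=-1,0,1$. Therefore
$$
\sqrt{P_1(\text{cell})P_{-1}(\text{cell})}\ge e^{-0.04-\mathbf v^\top\mathbf\Sigma^{-1}\mathbf v/2}\,P_0(\text{cell}).
$$
Summing over typical cells shows that the Hellinger affinity is at least $0.9$. The total variation distance is then at most $\sqrt{1-0.9^2}<0.44$. ∎

To check the spread condition, put $b_j=(1+y_j)/2$ and $b_A=\prod_{j\in A}b_j$. A family $\mathcal A$ of sets is *closed* if it contains all subsets of its members, including $\emptyset$. Write $q_{\boldsymbol\xi}=\sum_{A\in\mathcal A}\xi_Ab_A$, and let $|u|_{\mathbb T}$ be the distance from $u$ to $2\pi\mathbb Z$.

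**Lemma 6.** *If $\mathcal A$ is a closed family of $D$ sets of size at most $r$, then $\mathbb E|q_{\boldsymbol\xi}|_{\mathbb T}^2\gtrsim\|\boldsymbol\xi\|^2/D^{2r+1}$ for all $\boldsymbol\xi\in[-\pi,\pi]^{\mathcal A}$.*

*Proof.* Let $\delta^2=\mathbb E|q_{\boldsymbol\xi}|_{\mathbb T}^2$ and fix $A\in\mathcal A$. Overwrite the coordinates of $\mathbf b$ in $A$ in each of the $2^{|A|}$ possible ways. The alternating sum of the resulting values of $q_{\boldsymbol\xi}$ is $\sum_{A'\supseteq A}\xi_{A'}b_{A'\setminus A}$.

Given $\mathbf x$, each coordinate takes each value with probability at least $1/(4\gamma)$. So each overwritten vector has density at most $(4\gamma)^r$ with respect to the law of $\mathbf b$. The triangle inequality gives
$$
|\xi_A|\le C\delta+\sum_{A'\supsetneq A}|\xi_{A'}| .
$$
Downward induction on $|A|$ yields $|\xi_A|\lesssim D^r\delta$. ∎

### 5.2 Information in a family of moments

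For $l\le\lfloor k/2\rfloor$, let $\mathbf w_l=\mathbf e_{2l-1}-\mathbf e_{2l}$. The first lemma limits what a few variables reveal about a membership contrast.

**Lemma 7.** *For $u=\mathbf w_l^\top\mathbf x$ and $N\subseteq[p]$, we have $\mathbb E\big(\mathbb E[u\mid\mathbf y_N]\big)^2\lesssim|N|\varepsilon^2/k^4$.*

*Proof.* Let $\mathbf x'$ be $\mathbf x$ with coordinates $2l-1$ and $2l$ exchanged. The exchange preserves the Dirichlet law and negates $u$. Write $P=P(\mathbf y_N\mid\mathbf x)$ and $P'=P(\mathbf y_N\mid\mathbf x')$. Then
$$
\mathbb E[u\mid\mathbf y_N]=\frac{\mathbb E_{\mathbf x}[u(P-P')]}{\mathbb E_{\mathbf x}[P+P']}.
$$
By Cauchy–Schwarz,
$$
\mathbb E\big(\mathbb E[u\mid\mathbf y_N]\big)^2\le\frac12\mathbb E_{\mathbf x}\Big[u^2\sum_{\mathbf y_N}\frac{(P-P')^2}{P+P'}\Big]\le\mathbb E_{\mathbf x}\Big[u^2\sum_{\mathbf y_N}(\sqrt P-\sqrt{P'})^2\Big].
$$
Both laws are products, and their coordinate means differ by $O(\varepsilon|u|)$ and are bounded away from $\pm1$. Subadditivity of squared Hellinger distance bounds the last sum by $O(|N|\varepsilon^2u^2)$. Finally, $\mathbb Eu^4\lesssim k^{-4}$. ∎

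The second lemma limits what moments reveal about a rotation. For $l<l'$, put $\mathbf J_{ll'}=\mathbf w_l\mathbf w_{l'}^\top-\mathbf w_{l'}\mathbf w_l^\top$.

**Lemma 8.** *Let $f$ be a multilinear polynomial whose monomials lie in a closed family $\mathcal A$ of sets of size at most $r$. Along the path $\mathbf\Theta\exp(s\mathbf J_{ll'})$, at $s=0$,*
$$
\Big(\frac{d}{ds}\mathbb Ef\Big)^2\lesssim\frac{|\mathcal A|\,\varepsilon^6}{k^6}\,\mathrm{Var}f .
$$

*Proof.* Let $\partial_Af$ be the mixed partial derivative in $(y_a)_{a\in A}$. It vanishes unless $A\in\mathcal A$. Expanding $f$ around the conditional means $\mu_a=\boldsymbol\theta_a^\top\mathbf x$ gives
$$
\mathrm{Var}f\ge\mathbb E\sum_{A\ne\emptyset}\mathbb E[\partial_Af\mid\mathbf x]^2\prod_{a\in A}(1-\mu_a^2)\gtrsim\sum_{A\ne\emptyset}(\mathbb E\,\partial_Af)^2 .
$$
Let $\kappa_A$ be the joint cumulant of $(y_a)_{a\in A}$. Differentiating the moment–cumulant formula, one monomial at a time, gives
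$$
\frac d{ds}\mathbb Ef=\sum_{A\ne\emptyset}\dot\kappa_A\,\mathbb E\,\partial_Af .
$$
By Cauchy–Schwarz, it suffices to show $|\dot\kappa_A|\lesssim\varepsilon^3/k^3$. The means are constant along the path. The other cumulants are fixed polynomials in bounded central moments, so it suffices to bound the derivative of each central moment $c_S$ with $|S|\le r$.

Use formula (7) of Appendix A. Blocks of size one vanish, and blocks of size two are invariant under rotation. Thus every nonzero term of $\dot c_S$ differentiates a block of size at least three and has at most $(|S|-3)/2$ other blocks. The differentiated block is $O(\varepsilon^3)$, since $\mathbf J_{ll'}$ changes only four coordinates. Each other block is $O(k)$. Hence
$$
|\dot c_S|\lesssim\varepsilon^3k^{(|S|-3)/2-|S|}\le\varepsilon^3/k^3 .\qquad∎
$$

### 5.3 The lower bound

*Proof of Theorem 3.* We first reduce estimation to testing. Let $\mathbf\Theta_\sigma=\mathbf\Theta^0+O^*(n^{-1/2})$ be indexed by sign vectors $\sigma$. Suppose $\|\mathbf\Theta_\sigma-\mathbf\Theta_{\sigma'}\|_F^2/(pk)$ is at least $\Delta$ times the fraction of signs on which $\sigma$ and $\sigma'$ differ. Every nontrivial column permutation moves $\mathbf\Theta^0$ by normalized squared distance at least $2\varepsilon^2/(\gamma k)$. By (1), the same separation therefore holds for the loss.

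Let $\hat\sigma$ minimize $\mathrm{loss}(\widehat{\mathbf\Theta},\mathbf\Theta_{\hat\sigma})$. Suppose that, for uniform $\sigma$, the expected fraction of wrong signs is at least $1/4$. Then at least $1/16$ of the signs are wrong with probability at least $1/5$. By the triangle inequality, the loss is then at least $\Delta/64$.

We construct one such family for each term of the bound, and the largest term proves the theorem. In bounding the testing errors we may fix the algorithm's randomness. We also give it all first moments and all subsets of the sets it reads. It then reads a closed family of $O(m)$ sets and touches the same pairs. On a closed family, the empirical moments and the counts $\sum_ib_{iA}$ determine each other. Below, $c$ is a small constant.

**First term.** Take
$$
\boldsymbol\theta_j=\boldsymbol\theta_j^0+\rho\sum_l\sigma_{jl}\mathbf w_l,
$$
so that $\Delta\asymp\rho^2$. Even if all memberships and data are revealed, the squared Hellinger distance between neighboring sign vectors is $O(n\rho^2/k^2)$. With $\rho^2=ck^2/n$, every sign is misclassified with probability at least $1/4$.

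**Second term.** We may assume $m_2/p\le k^2/\varepsilon^2$, since otherwise the first term dominates. Use the same family, with
$$
d=\lceil200m_2/p\rceil=O^*(1),\qquad\rho^2=\frac{ck^4}{nd\varepsilon^2}.
$$
Fix $(j,l)$ and all signs except $\sigma_{jl}$. Stop the algorithm just before it would touch more than $d$ pairs containing $j$.

Condition on all memberships and on all columns other than $j$. Their law does not depend on $\sigma_{jl}$. Under the conditional law $P_s$, obtained by setting $\sigma_{jl}=s$, the $y_{ij}$ are independent with means $\nu_i+s\rho u_i$, where $u_i=\mathbf w_l^\top\mathbf x_i$ and $|\nu_i|\le1-1/(2\gamma)$. These laws have the form required in Lemma 5, with
$$
\ell_i=\frac{\rho u_iy_{ij}}{1+\nu_iy_{ij}}.
$$

Answers not involving $j$ are now constants. Each transcript of the stopped algorithm is therefore a cell $\{\sum_i\mathbf V_i^{\mathcal A}=\mathbf t\}$, where $\mathbf V_i^{\mathcal A}=b_{ij}(b_{iA})_{A\in\mathcal A}$ and $\mathcal A$ is a closed family on at most $d$ other variables. Each such family has $O^*(1)$ members, and there are $\exp(O^*(1))$ families.

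We claim that, with probability at least $0.99$ over the conditioning, all these families satisfy
$$
\frac1n\sum_i|q_{\boldsymbol\xi}(\mathbf b_i)|_{\mathbb T}^2\ge\Lambda^{-C}\|\boldsymbol\xi\|^2\qquad\text{for all }\boldsymbol\xi\in[-\pi,\pi]^{\mathcal A},\tag{a}
$$
$$
\Big(\frac1n\sum_iu_iq_{\mathbf a}(\mathbf b_i)\Big)^2\lesssim\frac{d\varepsilon^2}{k^4}\cdot\frac1n\sum_iq_{\mathbf a}(\mathbf b_i)^2\qquad\text{for all }\mathbf a\in\mathbb R^{\mathcal A}.\tag{b}
$$

Both sides of (a) are homogeneous of degree two on $\|\boldsymbol\xi\|_1\le\pi$, so it suffices to treat $\|\boldsymbol\xi\|_1\ge\pi$. There, Lemma 6 bounds the expectation of the left side below by a fixed power of $1/\Lambda$. The summands are bounded and $O^*(1)$-Lipschitz in $\boldsymbol\xi$. Hoeffding's inequality on a net of size $\exp(O^*(1))$, with a union bound over $\mathcal A$, proves (a).

For (b), the empirical means of all $ub_A$ and $b_Ab_{A'}$ are simultaneously within $O^*(n^{-1/2})$ of their expectations. Lemma 6 and scaling give $\|\mathbf a\|_1^2\le O^*(1)\,\mathbb Eq_{\mathbf a}^2$. So the empirical mean of $q_{\mathbf a}^2$ is at least $\mathbb Eq_{\mathbf a}^2/2$. By Lemma 7, the empirical mean of $uq_{\mathbf a}$ has absolute value at most
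$$
\big(C\sqrt d\,\varepsilon/k^2+O^*(n^{-1/2})\big)(\mathbb Eq_{\mathbf a}^2)^{1/2}.
$$
This proves (b).

Since $\mathrm{Var}_0(b_{ij})\gtrsim1$, property (a) makes the $\mathbf V_i^{\mathcal A}$ $O^*(1)$-spread. Since $\mathbb E_0[\ell_ib_{ij}]=\rho u_i/2$, property (b) gives (6). By Lemma 5, the stopped algorithm errs on $\sigma_{jl}$ with probability at least $0.99\cdot0.28$, whatever it outputs when stopped.

On every input, at most a fraction $2m_2/(pd)\le0.01$ of the variables lie in more than $d$ touched pairs. The original algorithm therefore errs on an expected fraction at least $0.99\cdot0.28-0.01>1/4$ of the signs. Finally, $\Delta\asymp\rho^2\asymp pk^4/(n\varepsilon^2m_2)$.

**Third term.** The algorithm touches at most $r^2m$ pairs. If $p>k^3/\varepsilon^2$, the second bound with $m_2=r^2m$ implies the third. So assume $p\le k^3/\varepsilon^2=O^*(1)$, and take
$$
\mathbf\Theta_\sigma=\mathbf\Theta^0\exp\Big(\rho\sum_{l<l'}\sigma_{ll'}\mathbf J_{ll'}\Big),\qquad\rho^2=\frac{ck^6}{nm\varepsilon^6}.
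$$
As $k\ge4$, there are $\asymp k^2$ signs. The $\mathbf J_{ll'}$ are mutually orthogonal with columns in $H$, and the exponential is bi-Lipschitz near zero. Regularity gives $\Delta\asymp k\varepsilon^2\rho^2\asymp k^7/(n\varepsilon^4m)$.

Fix all signs but one, and let $\mathbf\Theta(s)$ be the matrix with $\sigma_{ll'}=s$. Then
$$
\mathbf\Theta(s)=\mathbf\Theta(0)(\mathbf I+s\rho\mathbf J_{ll'})+O^*(1/n).
$$
The probability of an observation is $\mathbb E_{\mathbf x}\prod_j(1+y_j\boldsymbol\theta_j^\top\mathbf x)/2$. There are $O^*(1)$ factors, each bounded below by a constant. Expanding them gives the form required in Lemma 5, with $\omega_i=\mathbf y_i$ and with $\ell_i$ equal to $\rho$ times the score along $\mathbf\Theta(0)\exp(s\mathbf J_{ll'})$.

Each transcript is a cell for $\mathbf V_i^{\mathcal A}=(b_{iA})_{A\in\mathcal A\setminus\{\emptyset\}}$, where $\mathcal A$ is closed and $|\mathcal A|\lesssim m$. Since $p=O^*(1)$, there are $\exp(O^*(1))$ such families, each of size $O^*(1)$. For the spread condition, condition on $\mathbf V_i'$ and apply Lemma 6 with $\xi_\emptyset\equiv-\boldsymbol\xi^\top\mathbf V_i'\pmod{2\pi}$. Lemma 8 gives (6), because $n\rho^2m\varepsilon^6/k^6=c$. By Lemma 5, every sign is misclassified with probability at least $0.28$. ∎

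*Proof of Theorem 1.* Theorem 2 is the upper bound. By (3) and matrix Chernoff, a matrix of independent uniform entries $\pm\varepsilon$ is $2$-regular with positive probability. Apply Theorem 3 at such a matrix, with $m_2=\min(r^2m,p^2)$. The resulting model is $4$-regular, hence $\gamma$-regular. ∎

## 6 Results for partitioned factorization

Call a moment algorithm *$b$-partitioned*, for $3\le b\le p$, if it reads moments of order at most three within $O(p/b)$ blocks of at most $b$ variables each. Shared anchor variables count toward the block size. The scheme of [16], with $O(k)$ variables in each mode of each sub-tensor, has $b\asymp k$.

**Corollary 1.** *Assume (1). Near every $\gamma$-regular model there is a $2\gamma$-regular model under which a given $b$-partitioned algorithm has, with probability at least $1/5$, loss*
$$
\gtrsim\frac{k^2}n+\frac{k^4}{n\varepsilon^2b}+\frac{k^7}{n\varepsilon^4pb^2}.
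$$

*Proof.* Apply Theorem 3 with $m_2=O(pb)$ and $m=O(pb^2)$. ∎

The bound holds for any choice of anchors, factorization algorithm, and matching rule. It also holds if all the sub-tensors are fitted jointly.

**Many variables.** Suppose $p\ge Ck^3/\varepsilon^2$. Theorem 1 and Corollary 1 give the following worst-case losses, with sufficiently large constants in the budgets.

| Moments used | Number of moments | Loss |
|---|---|---|
| Blocks of $O(k)$ variables [16] | $\asymp pk^2$ | $\gtrsim k^3/(n\varepsilon^2)$ |
| Best choice | $\asymp pk\log k$ | $\asymp k^3/(n\varepsilon^2\log k)$ |
| Best choice | $\asymp pk^2$ | $\asymp k^2/(n\varepsilon^2)$ |
| Best choice | $\asymp pk^2/\varepsilon^2$ | $\asymp k^2/n$ |
| Full tensor | $\asymp p^3$ | $\asymp k^2/n$ |

Thus order $pk^2/\varepsilon^2$ moments are necessary and sufficient for the rate of the full tensor. For constant $\varepsilon$, this is the budget of Tan and Mukherjee. Their blocks, however, touch only $O(pk)$ pairs, and this costs at least a factor of order $k$.

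**Weak signals.** Suppose $Ck\log k\le p\le k^{3/2}/\varepsilon$. The third term of $\Phi$ then dominates throughout (3), so
$$
\mathcal R(n,m)\asymp\frac{k^7}{\varepsilon^4nm}.
$$
Any factor saved in moments must be repaid in samples. In particular, blocks of $O(k)$ variables increase the loss over the full tensor by at least order $p^2/k^2$, which is the factor by which they shrink it.

## 7 Conclusions

We determined the minimax error of learning a regular binary mixed membership model from a limited number of empirical moments. Within the range of Theorem 1, neither adaptivity nor moments of a higher fixed order improve the rate. The results assume a fixed, known, symmetric Dirichlet parameter and the sample size condition (1), whose exponent we have not optimized. Smaller samples, and the regime in which $\alpha$ shrinks with $k$, remain open.

## A Dirichlet Moments

The following identity is standard; see [7] for a systematic treatment of Dirichlet moment tensors. Write $\mathbf x=\mathbf g/\sum_hg_h$ with independent $g_h\sim\mathrm{Gamma}(\alpha)$. The sum is $\mathrm{Gamma}(\alpha_0)$ and is independent of $\mathbf x$. The $j$-th cumulant of $g_h$ is $\alpha(j-1)!$.

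For a set $S$ of distinct variables, conditional independence and the moment–cumulant formula give
$$
c_S=\mathbb E\prod_{a\in S}\boldsymbol\beta_a^\top\mathbf x=\frac{\displaystyle\sum_\pi\prod_{U\in\pi}\Big(\alpha\,(|U|-1)!\sum_h\prod_{a\in U}B_{ah}\Big)}{\alpha_0(\alpha_0+1)\cdots(\alpha_0+|S|-1)},\tag{7}
$$
where $\pi$ ranges over the partitions of $S$. Blocks of size one vanish because $\boldsymbol\beta_a\in H$, and this gives (2). The same representation gives $\mathbb Ex_h^j\lesssim k^{-j}$ for fixed $j$. Hence $\mathbb Ez_h^6\lesssim1$ and $\mathbb E\|\mathbf z\|^6\lesssim k^3$.

## B The Local Limit Estimate

*Proof of Lemma 4.* We follow the tilting method (see, e.g., [15]) and track the dimension. Call a quantity *negligible* if it is at most $L^{O(1)}(\log n)^3/\sqrt n$.

Let $\mathbf h=\mathbf\Sigma^{-1}(\mathbf t-\boldsymbol\mu)$, so that $\|\mathbf h\|\le L^2/\sqrt n$. Let $\mathbb P_{\mathbf h}$ be the law tilted by $e^{\mathbf h^\top\mathbf S}$. The summands remain independent, and each has density in $[1/2,2]$ with respect to its original law. Taylor expansion of each summand's cumulant generating function gives
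$$
\log\mathbb Ee^{\mathbf h^\top(\mathbf S-\boldsymbol\mu)}=\tfrac12\mathbf h^\top\mathbf\Sigma\mathbf h+\text{negligible},
$$
$$
\|\mathbb E_{\mathbf h}\mathbf S-\mathbf t\|\le L^{O(1)},\qquad\|\mathrm{Cov}_{\mathbf h}\mathbf S-\mathbf\Sigma\|\le L^{O(1)}\sqrt n .
$$
Consequently,
$$
\mathbb P(\mathbf S=\mathbf t)=\exp\big(-\tfrac12(\mathbf t-\boldsymbol\mu)^\top\mathbf\Sigma^{-1}(\mathbf t-\boldsymbol\mu)+\text{negligible}\big)\,\mathbb P_{\mathbf h}(\mathbf S=\mathbf t).
$$
By Fourier inversion,
$$
\mathbb P_{\mathbf h}(\mathbf S=\mathbf t)=(2\pi)^{-D}\int_{[-\pi,\pi]^D}\mathbb E_{\mathbf h}e^{\mathrm i\boldsymbol\xi^\top(\mathbf S-\mathbf t)}\,d\boldsymbol\xi .
$$
On the ball $\|\boldsymbol\xi\|\le L^2\log n/\sqrt n$, another Taylor expansion shows that the integrand is $e^{-\boldsymbol\xi^\top\mathbf\Sigma\boldsymbol\xi/2}(1+\text{negligible})$.

Outside the ball, use
$$
|\mathbb E_{\mathbf h}e^{\mathrm i\boldsymbol\xi^\top\mathbf V_i}|^2=1-\mathbb E_{\mathbf h}\big[1-\cos\boldsymbol\xi^\top(\mathbf V_i-\mathbf V_i')\big].
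$$
With the spread condition, this bounds the modulus of the integrand by $e^{-n\|\boldsymbol\xi\|^2/(8L)}$. The Gaussian integrand obeys the same bound on all of $\mathbb R^D$. Both tail integrals are thus at most
$$
e^{-L^3(\log n)^2/16}\,(16\pi L/n)^{D/2},
$$
which is a negligible fraction of $\varphi_{\mathbf\Sigma}(0)\ge(2\pi nL)^{-D/2}$.

Therefore $\mathbb P_{\mathbf h}(\mathbf S=\mathbf t)=\varphi_{\mathbf\Sigma}(0)(1+\text{negligible})$. For $n\ge L^C$ with $C$ large, the total error in the logarithm is at most $0.01$. ∎
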